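\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{geometry}
\usepackage{times}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Competitive learning with few mixed levels]{Randomized competitive learning of monotone Boolean functions with few mixed levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A monotone Boolean function $f$ on $n$ variables is certified by its $m(f)$ minimal upper and maximal lower sets. Let $h(f)$ be the number of mixed levels, i.e.\ of cardinalities at which $f$ takes both values. We show that a randomized algorithm can reconstruct every $f$ without error from $O\big((h(f)+1)^7\sqrt n\log^7 n\big)\cdot m(f)$ oracle questions in expectation, and that a factor $\Omega(\sqrt n/\log n)$ is unavoidable already for $h(f)\le3$. So on functions with at most $h$ mixed levels, where $3\le h\le n^{o(1)}$, the optimal randomized competitivity is $n^{1/2+o(1)}$. We count questions only, not running time. The exponent for unrestricted functions, and for deterministic algorithms, remains open.
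\end{abstract}

\maketitle

\section{Introduction}
\noindent
An engineer wants to know which combinations of $n$ modules overload a machine. Each test runs one combination and is expensive. Adding modules never relieves the machine, so the outcomes form a monotone Boolean function. A complete report lists the minimal failing and the maximal working combinations, and each entry needs a test of its own. How many tests per entry must be spent if the entries are not known in advance?

Worst case analysis \cite{Hansel} and average case analysis \cite{Torvik} do not address this, since both are dominated by functions with exponentially long reports. Kurz \cite{Kurz} therefore proposed competitive analysis. He showed that the best deterministic ratio $c_n^\star$ lies between $(1-o(1))\log_2n$ and $n$. The upper bound comes from Gainanov's \textsc{Find-Border} algorithm \cite{Gainanov}. We know of no published improvement of either bound.

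Often the number of active modules almost decides the outcome, and their identity matters only for a few cardinalities, which we call mixed levels. For randomized algorithms and at most $n^{o(1)}$ mixed levels we close the exponential gap up to a factor $n^{o(1)}$: about $\sqrt n$ tests per entry are necessary and sufficient. The main result is the upper bound. It holds for each single function, and the algorithm is not told the mixed levels. The lower bound needs only three mixed levels and also gives $c_n^\star=\Omega(\sqrt n/\log n)$. We do not determine the order of $c_n^\star$ itself.

\section{Preliminaries}
\noindent
Let $N=\{1,\dots,n\}$ with $n\ge2$. We write $X+j$ and $X-j$ for adding and deleting an element. A family $\R\subseteq2^N$ is \emph{convex} if $X\subseteq Y\subseteq Z$ and $X,Z\in\R$ imply $Y\in\R$. Its \emph{height} is the largest number of sets in a chain. The whole of $2^N$ is convex, and $h$ consecutive levels form a convex family of height $h$.

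Let $f:\R\to\{0,1\}$ be monotone. A member of $\R$ is a \emph{lower set} if its value is $0$ and an \emph{upper set} otherwise. By $\mathcal L$ and $\mathcal U$ we denote the maximal lower and the minimal upper sets, and $m(f)=|\mathcal L|+|\mathcal U|$. The values on $\mathcal L\cup\mathcal U$ determine $f$, and every algorithm has to ask for all of them \cite[Lemma~2.1]{Kurz}. A set is \emph{classified} by some known values if its own value follows from them by monotonicity. If $\R$ is convex of height at most $h$, then each member has at most $\sum_{i<h}\binom ni\le n^h$ subsets in $\R$, and likewise for supersets. Hence
\begin{equation}\label{size}
|\R|\le n^h\,m(f).
\end{equation}

For $\R=2^N$ let $h(f)$ be the number of cardinalities at which $f$ takes both values. Almost all monotone Boolean functions have $h(f)\le3$ \cite{Korshunov}, although the difficult ones among these are far from typical.

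Our randomized algorithms never err. By $A(f)$ we denote the number of questions that algorithm $A$ asks on $f$. Let $r^\star_{n,h}$ be the infimum of all $c$ such that some randomized $A$ satisfies $\E A(f)\le c\,m(f)$ for all monotone $f:2^N\to\{0,1\}$ with $h(f)\le h$. Clearly $r^\star_{n,h}\le c_n^\star$.

\textsc{Find-Border} repeatedly asks for an unclassified set and moves from it to a new member of $\mathcal L\cup\mathcal U$, trying each element once. It needs at most $(n+1)m(f)$ questions on every convex family. The same scheme underlies the identification algorithms in \cite{BI,BCGKT}.

To see where a saving can come from, inspect the sets in a random lexicographic order. A lower set $X$ for which $d$ of the sets $X+j$ are lower sets comes before all of them with probability $2^{-d}$, and otherwise it need not be asked. If $d$ is Poisson distributed with mean $\ln n$, then a fraction $1/n$ of these sets is maximal and a fraction $1/\sqrt n$ is asked. But $d$ might almost always be $1$, and then nearly nothing is saved. We will show that every deviation from a Poisson law reveals information about the location of extremal sets, and that there is little information to reveal.

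Several ideas are borrowed. We use the minimax principle as in Yao \cite{Yao}. The information budget is in the spirit of the pinning lemma \cite{Montanari,RT}, and the recursion $(d+1)a_{d+1}=\mu a_d$ for the Poisson law is the basis of the Stein--Chen method \cite{Chen}. The gain from a sweep resembles spatial coupling \cite{KRU}. Sampling and entropy were combined to count maximal antichains in \cite{IK}. The next section uses the standard random dominating set \cite{AS}.

\section{A lower bound on the optimal competitivity}
\noindent
The counting bound in \cite{Kurz} allows one bit per answer. We use that in a suitable family almost every answer is the predictable one.

\begin{theorem}\label{lower}
$r^\star_{n,3}=\Omega(\sqrt n/\log n)$. In particular $c_n^\star=\Omega(\sqrt n/\log n)$.
\end{theorem}
\begin{proof}
An irrelevant variable preserves $m(f)$ and adds at most one mixed level. So it suffices to treat large $n=2D-1$ with two mixed levels. The levels $D-1$ and $D$ have the same size $v$, and inclusion defines a $D$-regular graph between them. Put $\lambda=\ln D$ and $s=\lambda/D$, and define $p$ by $(1-p)^{D-1}=s$. Then $p=(\lambda-\ln\lambda+o(1))/D\le s$.

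Choose each $(D-1)$-set independently with probability $p$. Let $f(X)=1$ if $X$ contains a chosen set or $|X|>D$. Call the chosen sets and the lower sets of size $D$ \emph{exceptional}. Their expected number is at most $2sv$. Every other member of $\mathcal L\cup\mathcal U$ has size $D-2$, $D-1$ or $D+1$. A set of size $D-2$ or $D+1$ can be extremal only if a fixed neighbor is exceptional, which has probability at most $s$. If a $(D-1)$-set lies in $\mathcal L$, each of its $D$ supersets on level $D$ contains another chosen set. These events are independent, so this has probability at most $(1-s)^D\le1/D$. Thus $\E m(f)\le5sv$.

The entropy of $f$, in natural units, satisfies
$$H\ge vp\ln(1/p)\ge sv\,(\lambda-2\ln\lambda-o(1)).$$
Take a deterministic algorithm without repeated questions, and let $\theta=e\lambda/\sqrt D$. In its decision tree give weight $\theta$ to each answer that differs from the value of $\one[\,|X|\ge D\,]$, and weight $1-\theta$ to the other answer. The products along the paths to the leaves sum to at most $1$. Only exceptional sets produce answers of weight $\theta$, so Gibbs' inequality gives
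$$H\le 2sv\ln\frac1\theta+\E A(f)\ln\frac1{1-\theta}\le sv\,(\lambda-2\ln\lambda-2)+2\theta\,\E A(f).$$
Hence $\E A(f)\ge sv/(2\theta)\ge\E m(f)/(10\theta)$. For a randomized algorithm we average this over its coins.
\end{proof}

\section{Nearly optimal algorithms for few mixed levels}

\begin{theorem}\label{main}
For every convex family $\R\subseteq2^N$ of height at most $h$ there is a randomized algorithm that reconstructs each monotone $f:\R\to\{0,1\}$ with
$$\E A(f)=O\big(h^7\sqrt n\log^6n\big)\cdot m(f).$$
The implied constant is absolute.
\end{theorem}

Put
$$\nu=\lceil\ln n\rceil,\qquad K=\Big\lfloor\frac n{12h\nu}\Big\rfloor,\qquad t=\lceil(2h+1)\log_2n\rceil.$$
If $n<8$ or $K=0$, then \textsc{Find-Border} suffices. So let $\nu\ge3$ and $K\ge1$. Apply the minimax theorem to the finite game with payoff $A(f)-c\,m(f)$. It shows that we may assume $f$ to be drawn from a known distribution, and only have to bound $\E A(f)$ in terms of $\bar m=\E m(f)$. By continuity we may assume that the distribution has full support.

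\subsection*{The algorithm}
Choose a uniform permutation $j_1,\dots,j_n$ of $N$ and a uniform subset $V\subseteq N$. \emph{Step} $k$ is the choice of $j_k$ and of whether $j_k\in V$. Of two sets, the one that agrees with $V$ at the first $j_k$ where they differ comes first. So for $j\notin X$ the set $X+j$ precedes $X$ exactly if $j\in V$.

Let $Q_k=\{j_{k+1},\dots,j_n\}$. A \emph{$k$-block} is a class of sets that agree outside $Q_k$, and the elements of $Q_k$ are its \emph{free} elements. Blocks are intervals of the order, and any two are nested or disjoint. For a lower set $X$ let
$$D_k(X)=\{j\in Q_k\setminus X:\ X+j\in\R,\ f(X+j)=0\}.$$
We call $X$ a \emph{$k$-top} if $D_k(X)=\emptyset$. By convexity this says that $X$ is maximal among the lower sets of its $k$-block. A lower set $X$ is \emph{$k$-flat} if $X+j$ is a $k$-top for all $j\in D_k(X)$. A \emph{$k$-bottom} is a minimal upper set of a $k$-block.

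The algorithm processes the $0$-block, where a $k$-block $\B$ is processed as follows.
\begin{enumerate}
\item \emph{Guessing, if $k\le K$.} The \emph{record} of $\B$ consists of steps $1,\dots,k$, the values of $f$ before $\B$, and the answers to the guesses made so far for $\B$ and for the blocks containing it. Suppose that some member of $\B\cap\R$ is not classified by the record and, given the record, is a $k$-top or $k$-bottom with probability at least $\nu^{-2}$. Then ask for such a set, chosen by a fixed rule, and repeat.
\item If $k<n$, process the two $(k+1)$-blocks in $\B$ in their order.
\item \emph{Sweeping, if $\B=\{X\}$ with $X\in\R$.} Repeat the following while $X$ is unclassified, with probabilities conditioned on the order and all answers so far. If $\Pr[f(X)=0]\ge\frac12$, start with $X$ and go through $j_n,\dots,j_1$. Add the element whenever the result lies in $\R$ and is a lower set with probability at least $\frac12$. Ask for the final set. This is an \emph{upward question}, and it is \emph{confirmed} if the answer is $0$. If $\Pr[f(X)=0]<\frac12$, ask the mirrored downward question.
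\end{enumerate}
Every question in (3) concerns an unclassified set, so the algorithm terminates with all sets classified. We analyze lower sets, tops and upward questions. The mirrored statements have the same proofs.

For $k\le K$, the \emph{record of $X$ at depth $k$} is the record of its $k$-block after guessing. It grows with $k$, and it is a function of $f$ and steps $1,\dots,k$ only. We call $X\in\R$ \emph{open at depth $k$} if this record does not classify it. An open set is a $k$-top with conditional probability less than $\nu^{-2}$. If a set is open at depth $k$, then so is every lower set of its $k$-block that contains it.

A set is \emph{exposed} if, for some $k\le K$, it is a $k$-top and is not classified by the record of its $k$-block when the guessing for that block begins. Let $M$ be the expected number of exposed sets.

\subsection*{Sets that look like upper sets}
A lower set cannot repeatedly appear to contain an upper set.

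\begin{lemma}\label{doubt}
Fix the order and a set $L\in\R$. Consider growing information about $f$. At moments determined by this information we name a block $\B$ and a set $Y\in\B\cap\R$ such that $Y\subseteq L$ and $Y$ agrees with $L$ on the free elements of $\B$. Suppose that at each such moment
\begin{itemize}
\item $Y$ is a lower set with conditional probability at most $\frac12$, and
\item $f$ is known on all previously named blocks that are disjoint from $\B$.
\end{itemize}
Then the number $\rho(L)$ of distinct named sets satisfies $\Pr[f(L)=0,\ \rho(L)>ht]\le h2^{-t}$. If such a naming is given for every $L\in\R$, then
\begin{equation}\label{tail}
n^h\sum_{L\in\R}\Pr[f(L)=0,\ \rho(L)>ht]\le\bar m.
\end{equation}
\end{lemma}
\begin{proof}
Named sets with nested blocks are comparable. So distinct named sets of one size have disjoint blocks, and when a new one is named, the values of the earlier ones are known. Hence, with probability at most $2^{-t}$, there are $t$ named sets of this size and the first $t$ are all lower sets. At most $h$ sizes occur, and $f(L)=0$ makes every named set a lower set. Inequality \eqref{tail} follows from \eqref{size}, $2^{-t}\le n^{-2h-1}$ and $h\le n$.
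\end{proof}

We say that $Y\in\R$ is \emph{tested in step $k$}, where $1\le k\le K$, if $j_k\in Y\setminus V$ and $Y-j_k$ is a $k$-flat member of $\R$ with $|D_k(Y-j_k)|<\nu$. The $k$-block of $Y-j_k$ then precedes that of $Y$. So the test is visible in the record of $Y$ at depth $k$.

We call $Y$ \emph{tracked at depth $k$} if it is open at depth $k$ and, for some $\ell\le k$, it is an $\ell$-top that is tested in step $\ell$. In this case $Y$ is a $k$-top. Let $\chi_k(Y)$ be the indicator of being tracked at depth $k$, and let $q_k(Y)\le\nu^{-2}$ be its conditional expectation given the record of $Y$ at depth $k$.

If an open $k$-top that is not tracked at depth $k$ is tested in step $k+1$, we call this its \emph{first test}. From then on it is tracked for as long as it is open. So each set has at most one first test, and only exposed sets have one.

\begin{lemma}\label{test}
If $Y$ is tested in step $k$ and open at depth $k$, then, given its record at depth $k$, it is a lower set with probability at most $1/\nu$. The expected number of sets that are ever tracked is at most $(ht+1)\bar m$.
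\end{lemma}
\begin{proof}
Let $C=Y-j_k$. If $f(Y)=0$, then $Y$ lies in a $k$-top $Z$ of its $k$-block. The set $Z-j_k$ is a lower set in the $k$-block of $C$ and contains $C$. As $C$ is $k$-flat, $Z$ equals $Y$ or $Y+i$ with $i\in D_k(C)$. These at most $\nu$ candidates are known from the record. None is classified as a lower set, because $Y$ is open. So each is a $k$-top with probability at most $\nu^{-2}$.

For the second claim apply Lemma~\ref{doubt} to the records of the blocks of depth at most $K$, in the order in which their guessing ends. Given the order, each record determines all earlier ones. For a $k$-block $\B$ and $L\in\R$, let $Y$ be the set in $\B$ that agrees with $L$ on $Q_k$. Name it if $Y\subseteq L$ and $Y$ is tested in step $k$ and open at depth $k$. A set that becomes tracked at depth $k$ is a $k$-top, so it agrees on $Q_k$ with any $L\in\mathcal L$ containing it, and it is named for this $L$. Since always $\rho(L)\le n^h$, inequality \eqref{tail} gives $\E\sum_{L\in\mathcal L}\rho(L)\le ht\,\bar m+\bar m$.
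\end{proof}

\subsection*{An approximate Poisson law}
Fix $k<K$, the record of a $k$-block after guessing, and an open set $C$ in this block. In the following definitions all probabilities are conditioned on that record. Let $J=\{j\in Q_k\setminus C: C+j\in\R\}$. For $S\subseteq J$ let $A_S$ be the event that $C$ is $k$-flat with $D_k(C)=S$, and put
$$a_d=\sum_{|S|=d}\Pr[A_S],\qquad \tau=\sum_d d\,a_d,\qquad w=\sum_d d\,2^{-d}a_d.$$

For $j\in J$ put $Y_j=C+j$ and $q_j=q_k(Y_j)$. Suppose that step $k+1$ has the outcome $j_{k+1}=j\notin V$. This has probability $\frac1{2(n-k)}$ and is independent of $f$. Under this outcome we define the following.
\begin{itemize}
\item $q_j'$ is the conditional expectation of $\chi_k(Y_j)$ given the record of $Y_j$ at depth $k+1$, and $\Delta_j=\big(\sqrt{q_j'}-\sqrt{q_j}\big)^2$.
\item $O_j$ is the event that $Y_j$ is open at depth $k+1$.
\item $H_{S,j}$, for $S\subseteq J-j$, is the event that $C$ is $(k+1)$-flat with $D_{k+1}(C)=S$.
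\end{itemize}
All of these are determined by the record of $Y_j$ at depth $k+1$. For fixed $j$ the events $H_{S,j}$ are disjoint, and
\begin{equation}\label{events}
A_{S+j}=H_{S,j}\cap\{Y_j\text{ is a $k$-top}\},\qquad A_S=H_{S,j}\cap\{f(Y_j)=1\}.
\end{equation}
Indeed, in both cases no $Y_j+i$ with $i\in Q_k\setminus Y_j$ is a lower set, so the $(k+1)$-tops $C+i$ with $i\in S$ are $k$-tops. Finally put
\begin{align*}
g&=\sum_{j\in J}\E\big[\Delta_j+q_j'(1-\one_{O_j})\big],\qquad\qquad \beta=\sum_{j\in J}\Pr[H_{\emptyset,j},\ \chi_k(Y_j)=1],\\
u&=\sum_{j\in J}\sum_{|S|<\nu}\Pr[H_{S,j},\ Y_j\text{ is a $k$-top},\ \chi_k(Y_j)=0].
\end{align*}
For any such quantity $x$, let $[x]_k$ be the unconditional expectation of its sum over all sets $C$ that are open at depth $k$. Open $k$-tops are exposed, and $\tau$ counts open $k$-tops of the form $C+j$. Therefore
\begin{equation}\label{basic}
[a_0]_k\le M,\qquad[\tau]_k\le nM.
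\end{equation}

\begin{lemma}\label{budget}
We have
$$\sum_{k<K}\frac{[u]_k}{2(n-k)}\le M\qquad\text{and}\qquad\Gamma:=\sum_{k<K}\frac{[g]_k}{2(n-k)}=O(h^3\nu^2)\,\bar m.$$
\end{lemma}
\begin{proof}
The first sum is at most the expected number of first tests.

For the second let $\varphi(x)=x\ln(e/x)$. On $[0,1]$ this function is concave and subadditive, and $\varphi(x)\ge x$. Put $\Phi_k=\sum_{Y\in\R}\E\varphi(q_k(Y))$, so that $\Phi_0=0$. Fix $Y$ and write $q=q_k(Y)$. Given the record of $Y$ at depth $k+1$, let $q'$ be the expectation of $\chi_k(Y)$, and let $\iota_k(Y)$ be the probability that $Y$ is tracked at depth $k+1$ but not at depth $k$. If $O$ is the event that $Y$ is open at depth $k+1$, then $q_{k+1}(Y)=\one_Oq'+\iota_k(Y)$. Hence
$$\varphi(q_{k+1}(Y))\le\one_O\,\varphi(q')+\varphi(\iota_k(Y)).$$
Condition on the record at depth $k$ and on any outcome of step $k+1$. Then $\E q'=q$, and
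$$\varphi(q)-\E[\one_O\varphi(q')]=\E\Big[q'\ln\frac{q'}q-q'+q\Big]+\E[(1-\one_O)\varphi(q')]\ge\E\Big[\big(\sqrt{q'}-\sqrt q\big)^2+q'(1-\one_O)\Big],$$
where we used $\ln x\ge1-1/x$ for $x=\sqrt{q'/q}$. The right side is never negative. We keep only the outcomes $j_{k+1}=j\in Y\setminus V$ for which $Y-j$ is open at depth $k$, and obtain
$$\Phi_{k+1}\le\Phi_k-\frac{[g]_k}{2(n-k)}+\sum_Y\E\varphi(\iota_k(Y)).$$
The tangent of $\varphi$ at $n^{-h-1}$ gives $\varphi(x)\le(h+1)\nu x+n^{-h-1}$. Sum over $k$ and use $\Phi_K\ge0$, Lemma~\ref{test} and \eqref{size}. This yields $\Gamma\le(h+1)\nu(ht+1)\bar m+\bar m$.
\end{proof}

\begin{lemma}\label{poisson}
For every open set $C$ we have
$$\beta\le(\nu+7)a_0+3\sqrt\nu\,\frac\tau n+2\nu g\qquad\text{and}\qquad w=O(\nu\sqrt n)\Big(a_0+\frac\tau n+\nu g+u\Big).$$
\end{lemma}
\begin{proof}
Let $\mu=\sum_jq_j$. For $x,y\ge0$ we have $x\le(1+\frac1\nu)y+(1+\nu)(\sqrt x-\sqrt y)^2$. Fix $d<\nu$, a set $S$ of size $d$ and $j\notin S$. Write $H=H_{S,j}$, and note that $\E[q_j'\one_H]=\Pr[H,\ \chi_k(Y_j)=1]$.

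On the one hand, \eqref{events} gives
$$q_j\Pr[A_S]\le q_j\Pr[H]\le\Big(1+\frac1\nu\Big)\Pr[A_{S+j}]+(1+\nu)\E[\Delta_j\one_H].$$
Sum over $S$ and $j$, and use $\sum_{j\notin S}q_j\ge\mu-\frac1\nu$. We get
\begin{equation}\label{down}
\frac{\mu-1/\nu}{1+1/\nu}\,a_d\le(d+1)a_{d+1}+\nu g.
\end{equation}

On the other hand, $Y_j$ is tested on $H$. So Lemma~\ref{test} and \eqref{events} give $\Pr[A_S]\ge(1-\frac1\nu)\Pr[H\cap O_j]$. Splitting according to $O_j$ we obtain
$$\E[q_j'\one_H]\le\frac{\nu+1}{\nu-1}\,q_j\Pr[A_S]+(1+\nu)\E[\Delta_j\one_H]+\E[q_j'\one_H(1-\one_{O_j})].$$
Let $\mu_+=\frac{\nu+1}{\nu-1}\mu$. We sum again. For the second inequality below we also add the cases in which $Y_j$ is a $k$-top that is not tracked. This gives
\begin{equation}\label{up}
\beta\le\mu_+a_0+2\nu g,\qquad(d+1)a_{d+1}\le\mu_+a_d+2\nu g+u.
\end{equation}
Put $\Sigma=\sum_{d\le\nu}2^{-d}a_d$. As $2^{-\nu}\le n^{-1/2}$, we have $w\le\nu\Sigma+\tau/\sqrt n$.

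Suppose first that $\mu\le\nu+2$. Then $\mu_+\le\nu+7$, which settles the claim for $\beta$. By induction \eqref{up} gives $a_d\le(a_0+2\nu g+u)\sum_{i\le d}\mu_+^i/i!$ for $d\le\nu$. Thus
$$\Sigma\le2e^{\mu_+/2}(a_0+2\nu g+u)\le2e^4\sqrt n\,(a_0+2\nu g+u).$$

Now suppose that $\mu>\nu+2$. Then \eqref{down} gives $a_d\le\frac{d+1}\nu a_{d+1}+g$ for $d<\nu$. With $\nu!\le3\sqrt\nu\,(\nu/e)^\nu$ we conclude that
$$a_d\le3\sqrt\nu\,e^{-\nu}\,\frac{\nu^d}{d!}\,a_\nu+\nu g\qquad(d\le\nu).$$
Since $\nu a_\nu\le\tau$ and $e^{-\nu}\le1/n$, we get $\beta\le a_1\le3\sqrt\nu\,\tau/n+\nu g$ and $\nu\Sigma\le3\sqrt\nu\,\tau/\sqrt n+2\nu^2g$. In both cases the claim for $w$ follows.
\end{proof}

\subsection*{Counting the questions}

\begin{lemma}\label{exposed}
We have $M=O(h^4\nu^3)\,\bar m$, and there is a $k<K$ with $[w]_k=O(h^5\nu^5\sqrt n)\,\bar m$.
\end{lemma}
\begin{proof}
Let $X\notin\mathcal L$ be exposed, and let $k+1$ be the least depth at which $X$ is a top. With $j=j_{k+1}$ we have $D_k(X)=\{j\}$. The record does not classify $X$ when the guessing for its $(k+1)$-block begins. So $j\notin V$, and $X$ is open at depth $k$. Therefore $X+j$ is an open $k$-top, and it is tested in step $k+1$. We call it the \emph{parent} of $X$.

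Call an exposed set a \emph{root} if it lies in $\mathcal L$ or if its parent was tracked at that depth $k$. Every other exposed set arises in the first test of its parent, and each parent has at most one such child. So the exposed sets split into chains that start at roots, and each chain has at most $h$ members. Lemma~\ref{poisson} and \eqref{basic} give $[\beta]_k\le6\nu M+2\nu[g]_k$. Also $\sum_{k<K}\frac1{2(n-k)}\le\frac Kn\le\frac1{12h\nu}$. Hence
$$M\le h\Big(\bar m+\sum_{k<K}\frac{[\beta]_k}{2(n-k)}\Big)\le h\bar m+\frac M2+2h\nu\Gamma,$$
and Lemma~\ref{budget} gives the first claim. By the same lemma some $k<K$ satisfies
$$\nu[g]_k+[u]_k\le\frac{2n}K(\nu\Gamma+M)=O(h^5\nu^4)\,\bar m.$$
Now apply Lemma~\ref{poisson} and \eqref{basic}.
\end{proof}

\begin{lemma}\label{sweep}
For every $k<K$ the expected number of confirmed upward questions is at most $M+ht\,[w]_k+\bar m$.
\end{lemma}
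\begin{proof}
Consider an upward question that starts at $X$. Let $X'$ be the intermediate set reached after $j_n,\dots,j_{k+1}$ have been tried. For each $Z\in\R$ in the $k$-block of $X$ with $Z\supsetneq X'$, let $j=j_\ell$ be the element of $Z\setminus X'$ with the largest index, and put $Y=X\cup(Z\cap Q_{\ell-1})$. When $j$ was tried, the current set was $Y-j$. As $Y\in\R$ by convexity, $j$ was rejected because $\Pr[f(Y)=0]<\frac12$. We name $Y$ and the $(\ell-1)$-block of $X$ for $Z$. This naming satisfies the assumptions of Lemma~\ref{doubt}, since all earlier blocks have been completed.

Now let the question be confirmed. Then $X'$ is a lower set that was unclassified before and is classified afterwards. So different confirmed questions have different sets $X'$. If $X'$ is a $k$-top, it is exposed, and these questions contribute at most $M$.

Otherwise we charge the question to a lower set $Z\supsetneq X'$ of \emph{largest cardinality} in the $k$-block. At most $n^h$ questions are charged to $Z$. Moreover, the pair $(Y,j)$ occurs at most once among them, because the answer classifies $Y-j\supseteq X$.

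The set $C=Z-j$ has the following properties.
\begin{itemize}
\item It is open at depth $k$, since it is a lower set containing the unclassified set $X$.
\item It is $k$-flat with $j\in D_k(C)$. Indeed, each lower set of the block that contains $C$ also contains $X'$, and so has at most $|C|+1$ elements.
\item It satisfies $D_k(C)\cap V=\emptyset$. For $i\in D_k(C)\cap V$, the lower set $X+i$ would precede $X$ and classify it.
\end{itemize}
The set $V\cap Q_k$ is uniform and independent of $f$ and steps $1,\dots,k$. So the expected number of pairs $(C,j)$ with these three properties is $[w]_k$. If $\rho(Z)\le ht$, each pair accounts for at most $ht$ questions charged to $Z=C+j$. By \eqref{tail} all other $Z$ together contribute at most $\bar m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
With conditional probability at least $\nu^{-2}$, a guess hits an exposed set or its mirrored counterpart, and no set is guessed twice. So by Lemma~\ref{exposed} we expect $O(h^4\nu^5)\,\bar m$ guesses. Each question of the sweep is confirmed with conditional probability at least $\frac12$. By Lemmas~\ref{exposed} and~\ref{sweep} and $t=O(h\nu)$, we expect $O(h^7\nu^6\sqrt n)\,\bar m$ of these questions.
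\end{proof}

It remains to remove the knowledge of $\R$.

\begin{theorem}\label{all}
There is a randomized algorithm that reconstructs every monotone $f:2^N\to\{0,1\}$ with
$$\E A(f)=O\big((h(f)+1)^7\sqrt n\log^7n\big)\cdot m(f).$$
\end{theorem}
\begin{proof}
Two questions recognize the constant functions. Otherwise binary search on a maximal chain finds a lower set of some size $\ell$ and an upper set of size $\ell+1$. Since $h(f)=\max_{L\in\mathcal L}|L|-\min_{U\in\mathcal U}|U|+1$, all sets of size at most $\ell-h(f)$ are lower sets, and all sets of size greater than $\ell+h(f)$ are upper sets.

For $0\le i\le\lceil\log_2n\rceil$ let $\R_i$ consist of the sets $X$ with $\ell-2^i<|X|\le\ell+2^i$. Thread $i$ learns $f$ on $\R_i$ by Theorem~\ref{main}. It extends the result by $0$ below and by $1$ above $\R_i$, and asks for the maximal lower and minimal upper sets of this extension. If all answers agree, the extension equals $f$ and we stop. The threads ask their questions in turn. For the least $i$ with $2^i\ge h(f)$ the extension is correct, and the restriction to $\R_i$ has at most $m(f)$ extremal sets. Taking turns costs a factor $O(\log n)$.
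\end{proof}

\begin{corollary}
If $3\le h\le n^{o(1)}$, then $r^\star_{n,h}=n^{1/2+o(1)}$. For fixed $h\ge3$ we have $r^\star_{n,h}=\sqrt n\,(\log n)^{\pm O(1)}$.
\end{corollary}

\section{Conclusion}
\noindent
For randomized algorithms and $n^{o(1)}$ mixed levels, the optimal competitivity has exponent $\frac12$. Theorem~\ref{main} also shows that no construction inside a convex family of height $n^{o(1)}$ can give a randomized lower bound with a larger exponent, however the values are correlated.

We have not proved a matching upper bound for all monotone functions. The height enters through \eqref{size}, the number of sizes in Lemma~\ref{doubt}, and the chains in Lemma~\ref{exposed}. The bound of Theorem~\ref{all} is better than that of \textsc{Find-Border} only for $h(f)$ up to about $n^{1/14}$. Randomness is needed for both the Poisson law and the factor $2^{-d}$, and the minimax step gives no efficient implementation. We conjecture nevertheless that $c_n^\star=n^{1/2+o(1)}$.

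\begin{thebibliography}{99}
\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The probabilistic method}, 4th ed., Wiley, 2016.
\bibitem{BI} J.~C. Bioch and T.~Ibaraki, \emph{Complexity of identification and dualization of positive Boolean functions}, Inform. and Comput. 123 (1995), 50--63.
\bibitem{BCGKT} N.~H. Bshouty, R.~Cleve, R.~Gavald\`a, S.~Kannan, and C.~Tamon, \emph{Oracles and queries that are sufficient for exact learning}, J. Comput. System Sci. 52 (1996), 421--433.
\bibitem{Chen} L.~H.~Y. Chen, \emph{Poisson approximation for dependent trials}, Ann. Probab. 3 (1975), 534--545.
\bibitem{Gainanov} D.~N. Gainanov, \emph{On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions}, U.S.S.R. Comput. Math. Math. Phys. 24 (1984), 176--181.
\bibitem{Hansel} G.~Hansel, \emph{Sur le nombre des fonctions bool\'eennes monotones de $n$ variables}, C. R. Acad. Sci. Paris 262 (1966), 1088--1090.
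\bibitem{IK} L.~Ilinca and J.~Kahn, \emph{Counting maximal antichains and independent sets}, arXiv:1202.4427.
\bibitem{Korshunov} A.~D. Korshunov, \emph{Monotone Boolean functions}, Russian Math. Surveys 58 (2003), 929--1001.
\bibitem{KRU} S.~Kudekar, T.~Richardson, and R.~Urbanke, \emph{Threshold saturation via spatial coupling: why convolutional LDPC ensembles perform so well over the BEC}, IEEE Trans. Inform. Theory 57 (2011), 803--834.
\bibitem{Kurz} S.~Kurz, \emph{Competitive learning of monotone Boolean functions}, arXiv:1401.8135.
\bibitem{Montanari} A.~Montanari, \emph{Estimating random variables from random sparse observations}, European Trans. Telecommun. 19 (2008), 385--403.
\bibitem{RT} P.~Raghavendra and N.~Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, Proc. SODA 2012, 373--387.
\bibitem{Torvik} V.~I. Torvik and E.~Triantaphyllou, \emph{Minimizing the average query complexity of learning monotone Boolean functions}, INFORMS J. Comput. 14 (2002), 144--174.
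\bibitem{Yao} A.~C.-C. Yao, \emph{Probabilistic computations: toward a unified measure of complexity}, Proc. FOCS 1977, 222--227.
\end{thebibliography}

\end{document}
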